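\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor,cite}
\definecolor{grey}{rgb}{0.9,0.9,0.9}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\TP}{^\mathsf{T}}

\title{Periodic gain margins and the heavy-ball rate\\ from a single determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wu, Chen, Jovanovi\'c, and Georgiou: if the only non-minimum phase zero of a plant is a simple zero at infinity, then periodic control does not enlarge its gain margin. We observe that a minor of the $t$-step closed-loop transition matrix is a polynomial of degree at most $t$ in the uncertain gain, whose value at gain zero is the $t$-th power of the product of the unstable poles. The maximum modulus theorem then bounds the margin, and factoring a quadratic shows that time-invariant control meets the bound. No interpolation theory is used. The optimality of the heavy-ball method among periodic algorithms follows, as do the optimal rates of implicit and online algorithms. For a multiple zero at infinity, the theorem remains true with one unstable pole and can fail with two.
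\end{abstract}

\section{Introduction}

The problem of stabilizing a plant over the widest possible range of gains was solved, for linear time-invariant (LTI) controllers, by Tannenbaum~\cite{Tan80}. It has recently found a use in optimization, where the curvature of a quadratic objective plays the role of the uncertain gain. In this way Ugrinovskii et al.~\cite{UPS23} showed that Polyak's heavy-ball method~\cite{Pol64} is the fastest time-invariant algorithm. Since periodic control can enlarge gain margins~\cite{KPT85,FG88}, one might expect periodic algorithms to be faster still.

Wu, Chen, Jovanovi\'c, and Georgiou~\cite[Proposition~2]{WCJG} ruled this out by proving that periodic and LTI controllers achieve the same margin when the only non-minimum phase zero is the one due to strict causality. Their proof lifts the loop to a multivariable system and applies a conformal map to its complementary sensitivity matrix. It then converts a spectral constraint into a norm constraint by a frequency-dependent scaling, invokes tangential Nevanlinna--Pick theory, and reduces the Pick matrix to a determinantal inequality. The LTI margin comes from a separate interpolation problem.

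We prove both halves directly. The bound for periodic controllers rests on the Cauchy--Binet formula and the maximum modulus theorem for a scalar polynomial, and the matching LTI controller is verified by two algebraic identities. Repeated poles and poles on the unit circle need no separate treatment.

The ingredients have a history. For a single accumulator, our bound reduces to the classical Chebyshev argument for residual polynomials~\cite{You53,GV61}, used for time-varying and cyclic schedules in~\cite{AS16,GSDTP}. Measuring instability by the growth of volume is familiar from data-rate theorems~\cite{TM04,NE04}. Van Scoy and Bianchin~\cite{VB25} bound the rate of LTI algorithms of minimal order through the affine dependence of the characteristic polynomial on the gain. The step taken here is to apply the Chebyshev argument to a volume: in a scalar loop, a volume of any dimension gains only one degree in the gain per time step.

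Section~\ref{sec:margin} states and proves the theorem. Section~\ref{sec:opt} deduces the optimal rates for quadratic optimization found in~\cite{WCJG}, including the rate of implicit algorithms~\cite[Theorem~5]{WCJG}; the results of that paper on non-quadratic functions are not revisited. Section~\ref{sec:epilogue} is a brief epilogue. The Appendix treats multiple zeros at infinity and is not needed elsewhere.

\subsection*{Notation and Preliminaries}
The spectral norm and spectral radius of a matrix $X$ are $\|X\|$ and $r(X)$. Systems are discrete-time and finite-dimensional, with real coefficients, one input, and one output. A pole in $|z|\geq1$ is \emph{unstable}, and a zero in $|z|\geq 1$ or at $\infty$ is \emph{non-minimum phase}. A polynomial is \emph{stable} if its roots lie in $|z|<1$. For $0<k_1<k_2$, set
\[
 g=\frac{\sqrt{k_2}-\sqrt{k_1}}{\sqrt{k_2}+\sqrt{k_1}},\qquad
 \alpha=\frac{4}{(\sqrt{k_1}+\sqrt{k_2})^2},\qquad
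 K(\zeta)=\frac{1+g^2-g(\zeta+\zeta^{-1})}{\alpha}.
\]
Since $\alpha k_1=(1-g)^2$ and $\alpha k_2=(1+g)^2$,
\begin{equation}\label{eq:K}
 K\text{ maps the unit circle onto }[k_1,k_2],\qquad\text{and}\qquad K(g)=0.
\end{equation}

\section{The gain margin problem with periodic control}\label{sec:margin}

Let $P(z)=c(zI-A)^{-1}b$ be a minimal realization of a strictly causal plant. Let $p_1,\dots,p_m$ be its unstable poles, listed with multiplicity, and put $M=|p_1\cdots p_m|$. We assume $m\geq1$, as otherwise the zero controller gives an infinite margin. The plant $kP$ is connected to a causal linear controller $C$ by
\begin{equation}\label{eq:loop}
\begin{aligned}
 x[t+1]&=Ax[t]+kb\,u[t], & y[t]&=cx[t],\\
 \xi[t+1]&=F_t\xi[t]+E_t\,y[t],\qquad & u[t]&=-H_t\xi[t]-J_t\,y[t].
\end{aligned}
\end{equation}
The controller is \emph{$n$-periodic} if its coefficients are, and LTI if $n=1$. The transition matrix of the loop from time $0$ to time $t$ is
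\begin{equation}\label{eq:Phi}
 \Phi_t(k)=(X_{t-1}-kvw_{t-1})\cdots(X_0-kvw_0),
\end{equation}
where
\[
 X_t=\begin{bmatrix}A&0\\E_tc&F_t\end{bmatrix},\qquad
 v=\begin{bmatrix}b\\0\end{bmatrix},\qquad
 w_t=\begin{bmatrix}J_tc&H_t\end{bmatrix}.
\]
Note that $v$ is a column and $w_t$ is a row. The \emph{worst-case rate} of an $n$-periodic controller is
\[
 \varrho(C)=\max_{k\in[k_1,k_2]} r\bigl(\Phi_n(k)\bigr)^{1/n}.
\]

\noindent
\colorbox{grey}{\begin{minipage}{.98\textwidth}
\emph{The gain margin problem:} Find a controller $C$ that stabilizes $kP$ for every $k\in[k_1,k_2]$, that is, one with $\varrho(C)<1$. The \emph{maximum gain margin} of a class of controllers is the supremum of the ratios $k_2/k_1$ for which the class contains a solution.
\end{minipage}}

\begin{remark}
In~\cite{WCJG}, a periodic controller is specified by its lifted transfer matrix, which is lower triangular at $\infty$. To put it in the form~\eqref{eq:loop}, hold the state of a minimal realization fixed during each period, and store that period's samples of $y$ in a register that is cleared when the period ends. The nonzero eigenvalues of $\Phi_n(k)$ are then the nonzero poles of the lifted loop, so the two notions of stability agree.\hfill$\Diamond$
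\end{remark}

\begin{theorem}\label{thm:main}
Let $P$ be strictly causal, and let $\rho=(gM)^{1/m}$.
\begin{enumerate}
\item[(a)] Every periodic controller satisfies $\varrho(C)\geq\rho$.
\item[(b)] Suppose that the only non-minimum phase zero of $P$ is a simple zero at $\infty$. If $\rho<1$, then an LTI controller solves the gain margin problem. For every $k\in[k_1,k_2]$, each of its closed-loop poles is a stable pole or zero of $P$, or has modulus at most $\rho$.
\end{enumerate}
Hence, for the plants in \textup{(b)}, the problem is solvable by periodic control if and only if it is solvable by LTI control, namely when $gM<1$. Both classes have maximum gain margin $(M+1)^2/(M-1)^2$, which is infinite if $M=1$.
\end{theorem}

\subsection{The bound for periodic controllers}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose complex coordinates in which $A$ is upper triangular, with $p_1,\dots,p_m$ first on the diagonal. Let $d_t(k)$ be the leading $m\times m$ minor of $\Phi_t(k)$. The upper left block of $\Phi_t(0)$ is $A^t$, so $|d_t(0)|=M^t$.

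Every minor of $X_s-kvw_s$ is affine in $k$, because $vw_s$ has rank at most one. By the Cauchy--Binet formula, $d_t$ is a sum of products of $t$ such minors, so $\deg d_t\leq t$. Thus $\zeta^t d_t(K(\zeta))$ is a polynomial in $\zeta$. By the maximum modulus theorem, its modulus at $\zeta=g$ is at most its maximum on the unit circle. In view of~\eqref{eq:K}, this says that
\begin{equation}\label{eq:key}
 (gM)^t\;\leq\;\max_{k\in[k_1,k_2]}|d_t(k)|\;\leq\;\max_{k\in[k_1,k_2]}\|\Phi_t(k)\|^m .
\end{equation}

Now let $C$ be $n$-periodic and let $\gamma>\varrho(C)$. The resolvent $(zI-\Phi_n(k))^{-1}$ is bounded on the compact set $|z|=\gamma^n$, $k\in[k_1,k_2]$. Cauchy's formula therefore gives $\Phi_{nj}(k)=\Phi_n(k)^j=O(\gamma^{nj})$, uniformly in $k$. Letting $t=nj\to\infty$ in~\eqref{eq:key} yields $gM\leq\gamma^m$, and hence $\rho\leq\varrho(C)$.
\end{proof}

\subsection{A time-invariant controller that meets the bound}

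When the unstable poles lie on the unit circle, the loop transfer function below is the one obtained by interpolation in~\cite[Section~4.4]{WCJG}, and in~\cite{WPS25} when they all equal $1$. We write it for arbitrary poles and check it directly.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Define the real monic polynomials
\[
 a(z)=\prod_{i=1}^m(z-p_i),\qquad a_*(z)=\prod_{i=1}^m\bigl(z-\rho^2/\overline{p_i}\bigr).
\]
For $|z|>\rho$ we have $|\overline{p_i}z-\rho^2|^2-\rho^2|z-p_i|^2=(|z|^2-\rho^2)(|p_i|^2-\rho^2)>0$. Taking the product over $i$ gives $M|a_*(z)|>\rho^m|a(z)|$, that is,
\begin{equation}\label{eq:dom}
 |a_*(z)|>g\,|a(z)|\qquad\text{for }|z|>\rho .
\end{equation}
By hypothesis $P=N/(aD)$, with $N$ and $D$ stable and $\deg N=m+\deg D-1$. Put $\beta=1/(\alpha k_1k_2)$ and
\begin{equation}\label{eq:C}
 C=\beta\,\frac{(a_*-a)(a_*-g^2a)\,D}{a_*N}.
\end{equation}
This controller is causal, since $\deg(a_*-a)<m$. Up to a constant factor, the characteristic polynomial of the loop is $ND\chi_k$, where
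\[
 \chi_k=aa_*+k\beta\,(a_*-a)(a_*-g^2a).
\]
If $k\in[k_1,k_2]$, then $k_1k_2/k$ lies in the same interval, so it equals $K(\zeta)$ for some $|\zeta|=1$. Equivalently, $1/(k\beta)=1+g^2-g(\zeta+\zeta^{-1})$, and therefore
\[
 \chi_k=k\beta\,(a_*-g\zeta a)(a_*-g\zeta^{-1}a).
\]
By~\eqref{eq:dom}, neither factor vanishes in $|z|>\rho$.
\end{proof}

\subsection{The order of the zero at infinity}

The statement in~\cite[Proposition~2]{WCJG} does not specify the order of the zero at $\infty$. Its proof establishes the necessity of $gM<1$ and compares this with the LTI criterion for a simple zero. Theorem~\ref{thm:main} contains both facts, the first for every strictly causal plant. The next result shows that any order is allowed if there is just one unstable pole, as in the first arXiv version of~\cite{WCJG}, and that the simplicity of the zero cannot be dropped in general.

\begin{proposition}\label{prop:order}
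Let $P$ have no finite non-minimum phase zero, and a zero of order $\nu\geq1$ at $\infty$.
\begin{enumerate}
\item[(a)] If $m=1$, then for periodic and LTI controllers alike, the gain margin problem is solvable if and only if $g|p_1|^\nu<1$.
\item[(b)] For $P(z)=(z-2)^{-2}$ and $[k_1,k_2]=[4/5,5/4]$, the problem has a $3$-periodic solution but no LTI solution.
\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\section{First-order optimization: periodic schemes and implicit algorithms}\label{sec:opt}

Consider the objectives $f_t(x)=\frac12x\TP Qx-q_t\TP x$, where $Q$ is symmetric with spectrum in $[\mu,\ell]$, $0<\mu<\ell$, and put $\kappa=\ell/\mu$. The sequence $q_t$ obeys a linear recurrence whose characteristic polynomial $a$ is monic of degree $m$, with all roots on the unit circle. Ordinary quadratic minimization is the case $a(z)=z-1$.

We use the algorithmic model of~\cite{WCJG}, in which the algorithm contains an internal model of $q_t$. It maps $-\nabla f_t(x[t])$ to $x[t]$, coordinate by coordinate, through
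\begin{equation}\label{eq:G}
 G=\delta+PC,\qquad P(z)=z^{m-1}/a(z),
\end{equation}
where $C$ is causal and periodic and $\delta>-1/\ell$ is the direct feedthrough gain. The algorithm is explicit if $\delta=0$ and implicit otherwise. In particular, every LTI algorithm with an accumulator and $G(\infty)=\delta$ has this form with $a(z)=z-1$. The \emph{convergence rate} is the exponential rate of the free response of the loop, in the worst case over $Q$.

\begin{corollary}\label{cor:rate}
The fastest convergence rate of periodic algorithms of the form~\eqref{eq:G} is
\begin{equation}\label{eq:rate}
 \left(\frac{\sqrt{\kappa+\ell\delta}-\sqrt{1+\ell\delta}}{\sqrt{\kappa+\ell\delta}+\sqrt{1+\ell\delta}}\right)^{1/m},
\end{equation}
and an LTI algorithm attains it.
\end{corollary}

\begin{proof}
Along an eigenvector of $Q$ with eigenvalue $\lambda$, the free response satisfies $x=-\delta\lambda x+y$, where $y$ is the output of $PC$. The input of $PC$ is thus $-\lambda x=-ky$, with $k=\lambda/(1+\delta\lambda)$. After a rescaling of the controller state, this is the loop~\eqref{eq:loop}. As $\lambda$ runs over $[\mu,\ell]$, the gain $k$ runs over an interval $[k_1,k_2]$ with $k_2/k_1=(\kappa+\ell\delta)/(1+\ell\delta)$. Apply Theorem~\ref{thm:main}, noting that $M=1$, $N=z^{m-1}$, and $D=1$.
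\end{proof}

For $a(z)=z-1$ we have $\rho=g$ and $a_*(z)=z-g^2$, so~\eqref{eq:C} gives
\[
 G(z)=\delta+\frac{\alpha z}{(z-1)(z-g^2)}.
\]
At $\delta=0$ this is Polyak's iteration $x[t+1]=x[t]+g^2(x[t]-x[t-1])-\alpha\nabla f(x[t])$, with rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For general $\delta$ it is the implicit heavy-ball algorithm of~\cite{WCJG}, and~\eqref{eq:rate} extends Theorem~5 of that paper to periodic schedules. For $\delta=0$ and general $m$, \eqref{eq:rate} is the online rate of~\cite[Section~4.4]{WCJG}.

\begin{remark}
The substitution $\lambda\mapsto\lambda/(1+\delta\lambda)$ is a standard loop transformation. For $\delta>0$ it amounts to replacing the objective by its Moreau envelope, on which the heavy-ball method was studied by Ochs~\cite{Ochs}.\hfill$\Diamond$
\end{remark}

\section{Epilogue}\label{sec:epilogue}

In the argument above, strict causality acts as a bound on a degree: each time step contributes at most one power of the uncertain gain. Periodicity serves only to pass from stability at each gain to uniform decay. Indeed, \eqref{eq:key} shows that $\max_k\|\Phi_t(k)\|\geq\rho^t$, in the chosen coordinates, for every linear time-varying controller and at every finite time.

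\section*{Appendix: Proof of Proposition~\ref{prop:order}}

(a) Write $p=p_1$. Since $cA^jb=0$ for $0\leq j\leq\nu-2$, we have $w_tX_{t-1}\cdots X_{s+1}v=0$ whenever $0<t-s<\nu$. In any nonzero term of the expanded product~\eqref{eq:Phi}, the factors containing $k$ are therefore at least $\nu$ steps apart. Hence the entries of $\Phi_t(k)$, one of which is $d_t$, have degree at most $\lceil t/\nu\rceil$. The proof of Theorem~\ref{thm:main}(a), with $\zeta^{\lceil t/\nu\rceil}$ in place of $\zeta^t$, now gives $\varrho(C)\geq g^{1/\nu}|p|$.

Conversely, let $g|p|^\nu<1$. Let $C_0$ be the controller~\eqref{eq:C} for the plant $1/(z-p^\nu)$, and let $\chi_k$ be the resulting stable characteristic polynomial. Write $P=N/((z-p)D)$ with $N$ and $D$ stable, and let $R$ be the polynomial $(z^\nu-p^\nu)/(z-p)$. Then $\deg(NR)=\deg D$, so
\[
 C(z)=C_0(z^\nu)\,\frac{D(z)}{N(z)R(z)}
\]
is causal. Its loop with $kP$ has the stable characteristic polynomial $N(z)D(z)\chi_k(z^\nu)$.

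\medskip
(b) Here $g=1/9$. Take the state $x[t]=(y[t],y[t+1])\TP$ for the plant $y[t+2]=4y[t+1]-4y[t]+ku[t]$, and set $u[3\tau+2]=0$ for all $\tau$. For $\tau\geq1$ we then have $y[3\tau+1]=4y[3\tau]-4y[3\tau-1]$, so the controller can compute $x[3\tau]$ at time $3\tau$ without knowing $k$. Moreover,
\[
 x[3\tau+3]=A^3x[3\tau]+k\eta[\tau],\qquad \eta[\tau]=A^2b\,u[3\tau]+Ab\,u[3\tau+1].
\]
The vectors $A^2b$ and $Ab$ are independent, so $\eta[\tau]\in\mathbb R^2$ can be chosen freely. Since $8g<1$, Theorem~\ref{thm:main}(b) provides a controller $C_0$ that stabilizes $k/(z-8)$ for all $k\in[k_1,k_2]$. Generate $\eta$ by applying $-C_0$ to each coordinate of the sequence $x[3\tau]$. This defines a causal $3$-periodic controller. In a basis where $A^3$ is triangular, the sampled loop is block triangular, and both diagonal blocks are the stable loop of $k/(z-8)$ and $C_0$. The intermediate and stored signals are linear functions of the sampled state, so they also decay.

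Suppose now that an LTI controller $C$ solves the problem. We follow Tannenbaum's method~\cite{Tan80}. The loop transfer function $L=PC$ has a zero of order at least two at $\infty$. As unstable cancellations are excluded, it also has a pole of order at least two at $2$. The function $h=(1+k_1L)/(1+k_2L)$ is the ratio of the characteristic polynomials at $k_1$ and $k_2$, all of whose convex combinations are stable. Thus $h$ is analytic and omits $(-\infty,0]$ on $|z|\geq1$, including $\infty$. It follows that $T=(1-\sqrt h)/(1+\sqrt h)$ is analytic there, with
\[
 |T|<1,\qquad T(z)=O(z^{-2})\ \text{ at }\infty,\qquad T(2)=1/9,\qquad T'(2)=0 .
\]
By the maximum modulus theorem, $S(\zeta)=T(1/\zeta)/\zeta^2$ maps the unit disc analytically into itself. The Schwarz--Pick inequality $|S'(\zeta)|\leq(1-|S(\zeta)|^2)/(1-|\zeta|^2)$ gives $|S'(1/2)|\leq4/3$. But $S'(1/2)=-16/9$, a contradiction.\qed

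\end{document}
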